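# Parameter Recoverability from Tangential Interpolations for Systems with an LFT Structure: A Corrected Criterion with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when tangential interpolations determine the parameters of a linear time invariant system whose matrices are a linear fractional transformation of those parameters. Zhou and Li stated a vector inequality as a necessary and sufficient condition. First order examples show that, under their hypotheses, it is neither sufficient nor necessary, so their theorem cannot be proved as stated. A corrected vector inequality is proved to be necessary and sufficient. It requires only that the system be well-posed on the prescribed parameter set, and that the defining Sylvester equation be solvable at the actual parameter value. The proof opens the parameter loop and subtracts two solutions of one linear equation. The same argument establishes the original criterion under three additional hypotheses, none of which can be omitted.

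**Index Terms:** linear fractional transformation, parameter recovery, structured system, tangential interpolation.

## I. Introduction

Tangential interpolations record a transfer function matrix (TFM), and possibly its derivatives, at finitely many points and along chosen directions. They are standard data in model reduction [2], [3]. They also describe the steady state response of a stable plant to a signal generator, so they can be estimated from experiments [4], [5].

When a model comes from first principles, the quantities of interest are its physical parameters. These often enter the system matrices through a linear fractional transformation (LFT) [6]. For networks with this structure, [7] gives identifiability conditions in terms of normal ranks of subsystem TFMs. For finitely many frequency response samples, [8] gives a rank condition, assuming that an auxiliary TFM has full normal row rank. Zhou and Li [1] consider general right tangential interpolations. Their Theorem 1 asserts that a certain vector inequality characterizes unique recoverability.

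The purpose of this paper is a simpler derivation of such a characterization. The statement must first be changed, because **Theorem 1 of [1] is false in both directions**. Its proof overlooks competing parameter values that have a different steady state. It also omits a rank condition, and does not check that a competing value is admissible. Each of these points produces a counterexample.

Theorem 1 below gives an exact criterion for the same problem, with no hypotheses beyond those of [1]. Theorem 2 gives additional hypotheses under which the original inequality is valid. Both follow from one lemma. The argument in [1] subtracts two closed loop LFTs and removes their inverses through a chain of identities. Here the subtraction is made before the loop is closed, when the equations are linear and contain no parameter. No result of [1] is used.

Several ingredients are known. Writing an LFT as a feedback loop is standard [6], and the linear equations that arise are the homogeneous regulator equations of Francis [9]. A frequency domain counterpart of their solution space is used in [8]. The idea of reaching a bilinear equation, and eliminating one variable by a left null space, is taken from [1]. The recovery method in Section IV of [1] also retains the free state variable that its recoverability proof loses. No earlier correction of that theorem is known to the author.

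Section II states the problem and the key lemma. Section III contains the criteria, Section IV the counterexamples, and Section V some closing comments. Proofs are collected in Appendix I, and Appendix II examines the simulation example of [1].

Throughout, $\mathrm{vec}$ stacks the columns of a matrix, $\mathrm{row}\{\cdot\}$ places vectors side by side, and FCR means full column rank. The columns of $F_r^\perp$ form a basis of the right null space of $F$. The rows of $F_l^\perp$ form a basis of its left null space, with $F_l^\perp=0$ if that space is trivial. Thus $Fa=b$ is solvable for $a$ exactly when $F_l^\perp b=0$. A matrix with no columns is regarded as FCR.

## II. Problem Formulation and Preliminaries

The plant is

$$\dot x=A(\theta)x+B(\theta)u,\qquad y=C(\theta)x+D(\theta)u, \tag{1}$$

with real system matrices

$$\begin{bmatrix}A(\theta)&B(\theta)\\ C(\theta)&D(\theta)\end{bmatrix}
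=\begin{bmatrix}A_{xx}&B_{xu}\\ C_{yx}&D_{yu}\end{bmatrix}
+G\,[I-P(\theta)D_{zv}]^{-1}P(\theta)\begin{bmatrix}C_{zx}&D_{zu}\end{bmatrix}, \tag{2}$$

where

$$G=\begin{bmatrix}B_{xv}\\ D_{yv}\end{bmatrix},\qquad P(\theta)=P_0+\sum_{i=1}^{m_\theta}\theta_iP_i .$$

Equivalently, it is the feedback connection

$$\begin{aligned}
\dot x&=A_{xx}x+B_{xu}u+B_{xv}v, &\qquad y&=C_{yx}x+D_{yu}u+D_{yv}v,\\
z&=C_{zx}x+D_{zu}u+D_{zv}v, & v&=P(\theta)z .
\end{aligned} \tag{3}$$

The parameter vector is known to lie in a set $\Theta\subseteq\mathbb R^{m_\theta}$.

**Assumption 1.** The plant is well-posed on $\Theta$, that is, $\det[I-P(\theta)D_{zv}]\ne0$ for all $\theta\in\Theta$.

Given real matrices $\Xi$ and $\Pi$, with $\Xi$ square, the right tangential interpolation matrix (RTIM) $\Gamma$ is defined by

$$\begin{bmatrix}A(\theta)&B(\theta)\\ C(\theta)&D(\theta)\end{bmatrix}\begin{bmatrix}X\\ \Pi\end{bmatrix}=\begin{bmatrix}X\Xi\\ \Gamma\end{bmatrix}. \tag{4}$$

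The first block row is a Sylvester equation. It has exactly one solution $X$ when $A(\theta)$ and $\Xi$ have no common eigenvalue.

**Definition 1.** A value $\bar\theta\in\Theta$ is *consistent* with $\Gamma$ if (4) holds with $(\theta,X)$ replaced by $(\bar\theta,\bar X)$ for some $\bar X$. A consistent value is *recoverable in $\Theta$* if no other value in $\Theta$ is consistent.

This is the notion used in [1, Definition 2 and Equation (A1)].

**Problem.** Given $\theta\in\Theta$ and matrices $X,\Gamma$ satisfying (4), decide whether $\theta$ is recoverable in $\Theta$.

Such a triple $(\theta,X,\Gamma)$ is fixed from now on. Put

$$P=P(\theta),\qquad Z=(I-D_{zv}P)^{-1}(C_{zx}X+D_{zu}\Pi),\qquad V=PZ. \tag{5}$$

The inverse exists because $\det(I-D_{zv}P)=\det(I-PD_{zv})$. With $K=G_r^\perp$ and $\phi=\mathrm{vec}\,\Phi$, define

$$\widehat M(\phi)=\mathrm{row}\big\{\mathrm{vec}[P_i(Z-D_{zv}K\Phi)]\big|_{i=1}^{m_\theta}\big\},\qquad
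\widehat N=I\otimes[(I-PD_{zv})K]. \tag{6}$$

In [1] it is further assumed that $\Theta$ is compact and that $P_1,\dots,P_{m_\theta}$ are linearly independent. Theorem 1 there asserts that $\theta$ is recoverable if and only if

$$\widehat M(\phi)_l^\perp\,\widehat N\phi\ne0\qquad\text{for every real }\phi\ne0. \tag{7}$$

This is inequality (8) of [1], rewritten by means of $\mathrm{vec}(EFH)=(H^T\otimes E)\,\mathrm{vec}\,F$.

The corrected criterion uses the linear space $\mathcal N$ of all real matrix pairs $(U,W)$ such that

$$U\Xi=A_{xx}U+B_{xv}W,\qquad 0=C_{yx}U+D_{yv}W. \tag{8}$$

This space depends on none of $\theta$, $\Pi$ and $\Gamma$.

**Lemma 1.** *Let Assumption 1 hold, let $\theta+\delta\in\Theta$, and put $\Delta=\sum_{i}\delta_iP_i$. The pair $(\theta+\delta,\,X+U)$ satisfies (4) with the given $\Gamma$ if and only if there is a $W$ such that $(U,W)\in\mathcal N$ and*

$$\Delta(Z+Y)=W-PY,\qquad\text{where } Y=C_{zx}U+D_{zv}W. \tag{9}$$

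Appendix I contains the proofs of this lemma and of the results in the next section.

## III. Recoverability of the Parameter Vector

Choose a basis of $\mathcal N$. Write $(U(\psi),W(\psi))$ for the element with coordinate vector $\psi$, and let $Y(\psi)=C_{zx}U(\psi)+D_{zv}W(\psi)$. Define matrices $M(\psi)$ and $N(\delta)$, each affine in its argument, by

$$M(\psi)=\mathrm{row}\big\{\mathrm{vec}[P_i(Z+Y(\psi))]\big|_{i=1}^{m_\theta}\big\},\qquad
N(\delta)\psi=\mathrm{vec}[W(\psi)-P(\theta+\delta)Y(\psi)]. \tag{10}$$

Observe that $M(0)=\widehat M(0)$.

**Theorem 1.** *Let Assumption 1 hold, and let $\theta\in\Theta$, $X$ and $\Gamma$ satisfy (4).*

*(a) The value $\theta$ is recoverable in $\Theta$ if and only if*

$$N(\delta)_l^\perp M(0)\,\delta\ne0\qquad\text{for every }\delta\ne0\text{ with }\theta+\delta\in\Theta. \tag{11}$$

*(b) The value $\theta$ is recoverable in $\Theta$ if, for every real $\psi$,*

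$$\begin{cases}M(\psi)_l^\perp N(0)\psi\ne0&\text{when }N(0)\psi\ne0,\\ M(\psi)\text{ is FCR}&\text{when }N(0)\psi=0.\end{cases} \tag{12}$$

*When $\Theta=\mathbb R^{m_\theta}$, this condition is also necessary.*

*(c) If $A(\theta)$ and $\Xi$ have no common eigenvalue, then $N(0)$ is FCR. Condition (12) then says that $M(0)$ is FCR and that $M(\psi)_l^\perp N(0)\psi\neq0$ for every $\psi\ne0$.*

Part (a) applies to every system and parameter set allowed in [1]. It needs neither compactness of $\Theta$ nor independence of the $P_i$. Parts (b) and (c) give a criterion of the same form as (7). Some restriction on $\Theta$ is unavoidable for necessity in (b), since recoverability can change with $\Theta$ while all the matrices stay fixed (Example 4).

Inequality (7) examines only those elements of $\mathcal N$ with $U=0$. The following hypotheses make up for what it misses.

- **H1)** The matrix $G_l^\perp\begin{bmatrix}A_{xx}-\lambda I\\ C_{yx}\end{bmatrix}$ is FCR at every eigenvalue $\lambda\in\mathbb C$ of $\Xi$.
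- **H2)** The matrix $M(0)$ is FCR.
- **H3)** $\Theta=\mathbb R^{m_\theta}$.

**Theorem 2.** *Let Assumption 1 hold, and let $\theta\in\Theta$, $X$ and $\Gamma$ satisfy (4). Under H1 and H2, inequality (7) implies that $\theta$ is recoverable in $\Theta$. Under H3, recoverability implies both (7) and H2. In particular, (7) is necessary and sufficient under H1–H3.*

Conditions (11) and (12), like (7), range over infinitely many vectors. One rank test suffices for local recoverability, and also for global recoverability when (9) is linear.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $R=[\,M(0)\;\;N(0)\,]$.*

*(a) If $R$ is FCR, then $\theta$ is recoverable in the intersection of $\Theta$ with some neighborhood of $\theta$.*

*(b) Suppose that $P_iY(\psi)=0$ for all $\psi$ and all $i\ge1$, that $\theta$ is an interior point of $\Theta$, and that $A(\theta)$ and $\Xi$ have no common eigenvalue. Then $\theta$ is recoverable in $\Theta$ if and only if $R$ is FCR.*

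## IV. Numerical Examples

The plants are given in the form (3), and each satisfies all the hypotheses of [1, Theorem 1]. In addition, $A(\theta)$ is stable and shares no eigenvalue with $\Xi$. The null spaces in (6) and (7) are nontrivial, so no convention about empty bases affects the conclusions.

**Example 1 (inequality (7) is not sufficient).** Let

$$\dot x=u-v_1,\qquad y=\tfrac12(v_2+v_3),\qquad z=x,\qquad P(\theta)=[\,\theta_1\;\;\theta_2\;\;\theta_2\,]^T,$$

with $\Theta=[1,2]^2$, $\Pi=1$ and $\Xi=\lambda\ge0$. The transfer function is $\theta_2/(s+\theta_1)$, and

$$X=Z=\frac1{\lambda+\theta_1},\qquad \Gamma=\frac{\theta_2}{\lambda+\theta_1}.$$

The level sets of $\Gamma$ are line segments, so no interior point of $\Theta$ is recoverable. However, $D_{zv}=0$ and

$$\widehat N=K=\begin{bmatrix}0\\1\\-1\end{bmatrix},\qquad
\widehat M(\phi)=X\begin{bmatrix}1&0\\0&1\\0&1\end{bmatrix},\qquad
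\widehat M(\phi)_l^\perp=[\,0\;\;1\;\;{-1}\,].$$

The left side of (7) equals $2\phi$, so (7) holds. Hypothesis H2 holds as well. The test matrices (9) and (10) of [1] are both nonsingular here, so Corollary 1 of [1] also fails.

Theorem 1 gives the correct answer. Here $U=Y=\psi_1$ and $W=[-\lambda\psi_1\;\;\psi_2\;\;{-\psi_2}]^T$. With $\bar\theta=\theta+\delta$, one may take

$$N(\delta)_l^\perp=\big[-\bar\theta_2\;\;\;\tfrac12(\lambda+\bar\theta_1)\;\;\;\tfrac12(\lambda+\bar\theta_1)\big].$$

The left side of (11) is then $\delta_2-\Gamma\delta_1$, which vanishes exactly on the level set through $\theta$.

The competing values in this example have $\bar X\ne X$. Such values are lost in [1] when its Equation (A5) is replaced by (A7), whose right side is zero.

**Example 2 (inequality (7) is not sufficient even under H1).** Let

$$\dot x=-x+u_1+\tfrac12(v_1+v_2),\qquad y=x,\qquad z=u_2,\qquad P(\theta)=[\,\theta\;\;\theta\,]^T,$$

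with $\Theta=[1,2]$, $\Xi=0$ and $\Pi=[1\;\;0]^T$. The TFM is $[\,1\;\;\theta\,]/(s+1)$. Hence $\Gamma=1$ for every $\theta$, and no value is recoverable.

Here $Z=0$, $\widehat M(\phi)=0$ and $\widehat N=K=[1\;\;{-1}]^T$. The left side of (7) is $[\phi\;\;{-\phi}]^T$, so (7) holds. So does H1, because $G_l^\perp=[0\;\;1]$ and $C_{yx}=1$. The competing values correspond to $\phi=0$, a case omitted between Equations (A14) and (A15) of [1].

**Example 3 (inequality (7) is not necessary).** Let

$$\dot x=-x+v_1,\qquad y=x,\qquad z=[\,u+v_2\;\;\;v_2\,]^T,\qquad P(\theta)=\theta I_2,$$

with $\Xi=0$ and $\Pi=1$. The plant is well-posed exactly when $\theta\ne1$. Let $\Theta$ be any compact set of such values. The transfer function is $\theta/(s+1)$, so $\Gamma=\theta$ and every value is recoverable.

Here $Z=[1\;\;0]^T$ and $K=[0\;\;1]^T$. Both H1 and H2 hold, and

$$\widehat M(\phi)=\begin{bmatrix}1-\phi\\-\phi\end{bmatrix},\qquad \widehat N=\begin{bmatrix}-\theta\\1-\theta\end{bmatrix}.$$

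At $\phi=1-\theta\ne0$ we have $\widehat M(\phi)=-\widehat N$, so (7) fails. The apparent competitor is the ill-posed value $1$. The failure therefore persists when $\Theta$ is enlarged to all well-posed values.

Examples 1 and 2 have $D_{zv}=0$, so they remain counterexamples when $\Theta$ is enlarged to $\mathbb R^{m_\theta}$. Thus Examples 1, 2 and 3 show, respectively, that H1, H2 and H3 cannot be dropped from the equivalence in Theorem 2.

**Example 4 (the simulation example of [1]).** The unknowns there are a damping ratio and a natural frequency, with actual value $\theta=[0.1\;\;5]^T$. Appendix II shows that, for either pair $(\Xi,\Pi)$ used in [1], the consistent values in $\mathbb R^2$ are exactly $\pm\theta$. Hence $\theta$ is recoverable precisely when $-\theta\notin\Theta$, for instance when both parameters are known to be positive. Nevertheless, (7) fails.

## V. Concluding Remarks

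Once the parameter loop is opened, all steady states that produce a given RTIM lie in one affine space, which does not depend on the candidate parameter value. Closing the loop on that space gives a single bilinear equation. Under well-posedness, this equation yields an exact recoverability criterion for any parameter set. The inequality of [1] tests only part of the space, and is exact under H1–H3.

No claim is made here that (11) can be checked efficiently in general. The recovery algorithm and robustness analysis of [1] have not been examined.

## Appendix I: Proof of Some Technical Results

**Proof of Lemma 1.** Write $\bar\theta=\theta+\delta$ and $\bar X=X+U$. By Assumption 1, the loop equation

$$\bar V=P(\bar\theta)\,(C_{zx}\bar X+D_{zu}\Pi+D_{zv}\bar V) \tag{A1}$$

has the unique solution $\bar V=[I-P(\bar\theta)D_{zv}]^{-1}P(\bar\theta)(C_{zx}\bar X+D_{zu}\Pi)$. So by (2), the pair $(\bar\theta,\bar X)$ satisfies (4) exactly when some $\bar V$ satisfies both (A1) and

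$$\bar X\Xi=A_{xx}\bar X+B_{xu}\Pi+B_{xv}\bar V,\qquad \Gamma=C_{yx}\bar X+D_{yu}\Pi+D_{yv}\bar V. \tag{A2}$$

By (5), $Z=C_{zx}X+D_{zu}\Pi+D_{zv}V$ and $V=PZ$. Hence $(\theta,X,V)$ satisfies (A1), and therefore also (A2).

Put $\bar V=V+W$. Subtracting this known solution turns (A2) into (8). Equation (A1) becomes $V+W=(P+\Delta)(Z+Y)$, which is (9) because $V=PZ$. $\Diamond$

**Proof of Theorem 1.** By (10), the vectorization of (9) can be written in two equivalent ways:

$$M(0)\delta=N(\delta)\psi\qquad\Longleftrightarrow\qquad M(\psi)\delta=N(0)\psi. \tag{A3}$$

By Lemma 1, $\theta$ is recoverable exactly when (A3) has no solution with $\delta\neq0$ and $\theta+\delta\in\Theta$.

(a) For fixed $\delta$, the first form has no solution $\psi$ exactly when $N(\delta)_l^\perp M(0)\delta\ne0$.

(b) A linear equation $F\delta=b$ has no nonzero solution exactly when

$$b\ne0\ \text{ and }\ F_l^\perp b\ne0,\qquad\text{or}\qquad b=0\ \text{ and }\ F\text{ is FCR}. \tag{A4}$$

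Apply this to the second form for each $\psi$. It shows that (12) holds for every $\psi$ exactly when (A3) has no solution with $\delta\ne0$. This implies recoverability, and is equivalent to it when $\Theta=\mathbb R^{m_\theta}$.

(c) If $N(0)\psi=0$, the corresponding pair satisfies $W=P(C_{zx}U+D_{zv}W)$, that is, $W=(I-PD_{zv})^{-1}PC_{zx}U$. Then (8) gives $U\Xi=A(\theta)U$. Since the spectra are disjoint, $U=0$. Hence $W=0$ and $\psi=0$. $\Diamond$

**Proof of Theorem 2.** A pair $(0,W)$ lies in $\mathcal N$ exactly when $GW=0$, that is, when $W=-K\Phi$ for some $\Phi$. For such pairs, (9) reads

$$\widehat M(\phi)\delta=-\widehat N\phi.$$

The matrix $\widehat N$ is FCR, so the right side vanishes only at $\phi=0$. By (A4), conditions (7) and H2 together say precisely that (8) and (9) have no solution with $U=0$ and $\delta\ne0$. Under H3, any such solution would contradict recoverability by Lemma 1. This proves necessity.

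For sufficiency, it remains by Lemma 1 to show that H1 forces $U=0$ in (8). Multiplying (8) by $G_l^\perp$ gives

$$G_l^\perp\begin{bmatrix}A_{xx}U-U\Xi\\ C_{yx}U\end{bmatrix}=0.$$

Choose an invertible complex $Q$ with $Q^{-1}\Xi Q$ upper triangular, and multiply on the right by $Q$. If $U\ne0$, the first nonzero column of $UQ$ is then a null vector of the matrix in H1, with $\lambda$ the corresponding diagonal entry of $Q^{-1}\Xi Q$. This contradicts H1. $\Diamond$

**Proof of Corollary 1.** If $R$ is FCR, so is $[\,M(0)\;\;N(\delta)\,]$ for all small $\delta$. For such $\delta$, the first form of (A3) forces $\delta=0$. This proves (a).

In (b), $N(\delta)=N(0)$, so the same argument applies to every $\delta$. Conversely, if $R$ is not FCR, then $M(0)\delta=N(0)\psi$ for some $(\delta,\psi)\ne0$. Theorem 1(c) gives $\delta\ne0$. A small nonzero multiple of this pair solves (A3) with $\theta+\delta\in\Theta$, so $\theta$ is not recoverable. $\Diamond$

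## Appendix II: Details of Example 4

With $\theta=[\zeta\;\;\omega]^T=[0.1\;\;5]^T$, the plant of [1, Section VI and Appendix II] is

$$\begin{gathered}
\dot x_1=-3x_1+x_2,\qquad \dot x_2=-5x_2+6u,\qquad \dot x_3=x_4,\qquad \dot x_4=x_2-x_1+v_1,\\
y=x_2-x_1+64x_3+3.2x_4+v_1,\qquad z=\begin{bmatrix}-2x_4\\ v_2\\ -x_3\end{bmatrix},\qquad
P(\theta)=\begin{bmatrix}0&\omega&0\\ \zeta&0&\omega\end{bmatrix}.
\end{gathered}$$

It is well-posed on all of $\mathbb R^2$. For both pairs $(\Xi,\Pi)$ used there, $\Pi\ne0$, and every eigenvalue of $\Xi$ is nonreal with real part $-0.05$. Hence $A(\theta)$ and $\Xi$ have no common eigenvalue, and $\Xi^2+3.2\,\Xi+64I$ is invertible. So is $a\Xi+bI$ for all real $(a,b)\ne(0,0)$.

In terms of the rows $X_j$ of $X$, Equation (4) is equivalent to

$$X_2(\Xi+5I)=6\Pi,\quad X_1(\Xi+3I)=X_2,\quad X_4=X_3\Xi,\quad X_3(\Xi^2+3.2\,\Xi+64I)=\Gamma,$$

together with

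$$X_3(\Xi^2+2\zeta\omega\,\Xi+\omega^2I)=X_1(\Xi+2I).$$

The first four equations determine $X$ from $\Gamma$ without involving the parameters. They also give $X_1\ne0$, so the last equation gives $X_3\neq0$. A value $(\bar\zeta,\bar\omega)$ is therefore consistent exactly when

$$X_3\big[2(\bar\zeta\bar\omega-\zeta\omega)\Xi+(\bar\omega^2-\omega^2)I\big]=0.$$

This holds exactly when $\bar\zeta\bar\omega=\zeta\omega$ and $\bar\omega^2=\omega^2$, that is, when $\bar\theta=\pm\theta$.

Finally, $K=[0\;\;1]^T$, and the second row of $V$ is $V_2=-X_3(2\zeta\Xi+\omega I)\ne0$. Taking $\Phi=2V_2$ in (6) gives

$$\widehat M(\phi)\,\theta=\mathrm{vec}\begin{bmatrix}-\omega V_2\\ V_2\end{bmatrix}=\tfrac12\,\widehat N\phi .$$

Thus $\widehat M(\phi)_l^\perp\widehat N\phi=0$ for this nonzero $\phi$, and (7) fails.
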